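# Tight Arity and Size Bounds for Translating Greedy Sets of Existential Rules into Weakly Frontier-Guarded Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Existential rules add ontological knowledge to data, and their decidable classes are often compared by translating one into another. Rudolph, Thomazo, Baget, and Mugnier translate every knowledge base with a greedy bounded-treewidth set (*gbts*) of rules into a weakly frontier-guarded (*wfg*) one that entails the same Boolean conjunctive queries. Their translation is polynomial, but it needs a predicate of large arity. We determine how far this arity can be lowered.

Suppose that rules have at most $f$ frontier variables and $h$ head variables, where $2\le f<h$, and that $w\ge2$ bounds the arity before and after translation. First, if $w\ge f$, the worst-case size of a translation is the covering number $C(h,w,f)$, up to polynomial factors. For $h=2f$, polynomial size therefore requires arity $h-O(\log h)$. If $w<f$, a translation need not exist.

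Secondly, for every $w\ge2$ we give a fixed constant-free *gbts* with unary and binary predicates, two of which are hidden from queries. On all data, it has a translation of arity $w+1$ and linear size. Deciding whether it has one of arity $w$ on given data is $\Sigma^0_2$-complete. When one exists, its minimal size is not bounded by any function computable from the halting problem.

## 1. Introduction

In ontology-based query answering, queries are evaluated against a knowledge base (KB) made of data and general domain knowledge. Existential rules are a standard language for such knowledge, since they can assert the existence of individuals that are absent from the data. Query entailment is undecidable for arbitrary rules. Many decidable classes rely on a *guard*, a body atom that contains certain variables of the rule (Calì, Gottlob, & Kifer, 2013; Baget, Leclère, Mugnier, & Salvat, 2011). Among the most general of these are the weakly frontier-guarded (*wfg*) rules.

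Rudolph, Thomazo, Baget, and Mugnier (2014) replace guards by a condition on derivations. In a greedy bounded-treewidth set (*gbts*), the invented individuals passed to a rule application must already occur together in the output of one earlier application. No single atom has to contain them.

**Example 1.** The following rule is *gbts* but not *wfg*:
$$e(x_1,x_2)\wedge e(x_1,x_3)\wedge e(x_2,x_3)\to\exists y\,\big(e(x_1,y)\wedge e(x_2,y)\wedge e(x_3,y)\big).$$

The same authors show that the missing guards can be supplied. They translate a *gbts* KB, in polynomial time, into a *wfg* KB that entails the same Boolean conjunctive queries over the original vocabulary. The arity of the new guard is the number of terms in a largest rule head plus the number of initial terms. Arity is a main parameter in the study of guarded rules, and description logics limit it to two. We therefore ask how much of this increase is necessary.

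Write $f$ for the largest number of frontier variables in a rule and $h$ for the largest number of variables in a head. Let $w\ge2$ bound the arity of both the given KB and its translation. As in the work of Rudolph et al., one translation must serve all queries. It may depend on the data and may change them. We obtain three results.

First, for $2\le f\le w$, we determine the worst-case size of a translation up to polynomial factors. It is the covering number $C(h,w,f)$, the least number of sets of size at most $w$ needed to cover all $f$-element subsets of an $h$-element set. The upper bound is a simple variant of the known translation. The lower bound shows that no other method does substantially better.

Secondly, for $w<f<h$, a translation need not exist. For instance, the rule of Example 1, applied to one triangle, has no *wfg* translation of arity two.

Thirdly, we consider those KBs whose arity can be lowered below $f$. Here we allow the given KB two auxiliary predicates that queries do not mention. For every $w\ge2$, there is a fixed rule set with $f=w+1$ for which it is $\Sigma^0_2$-complete to decide whether arity $w$ suffices on given data. When it does, the cost of saving the last argument position is not bounded by any computable function, nor even by the busy beaver function. The same construction shows that the existence of a frontier-one translation is undecidable.

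Table 1 collects these results.

| Arity $w$ | Hidden predicates | Smallest *wfg* translation, in the worst case |
|---|---|---|
| head terms + initial terms | none | polynomial (Rudolph et al., 2014) |
| $w\ge h$ | none | polynomial (Theorem 5) |
| $f\le w<h$ | none | $C(h,w,f)$ up to polynomial factors★ (Theorems 5, 6) |
| $w<f$ | none | need not exist★ (Theorem 8) |
| $w=f-1$ | two | existence $\Sigma^0_2$-complete, no computable size bound★ (Theorem 14) |

*Table 1: Translations for $w\ge2$ and $2\le f<h$. The last row concerns one fixed rule set for each $w$. Stars mark the new lower bounds.*

**Paper Organization.** Section 2 fixes definitions. Section 3 shows how to force a graph into the chase of every translation. Section 4 treats arities that are at least the frontier size, and Section 5 treats smaller ones. Section 6 discusses related work.

## 2. Preliminaries

A *term* is a variable or a constant. *Facts* and *Boolean conjunctive queries* (BCQs) are finite sets of atoms, whose variables are read existentially. Homomorphisms fix constants. The *primal graph* of a set of atoms has its terms as vertices, and joins two terms if they occur in a common atom.

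An *existential rule* has the form $B\to H$, where the body $B$ and the head $H$ are finite conjunctions of atoms. Variables that occur only in $H$ are existentially quantified, and we omit quantifiers. The *frontier* consists of the variables common to $B$ and $H$. A rule is *linear* if its body is a single atom, and *frontier-one* if its frontier is a single variable.

A KB is a pair $\mathcal K=(F,\mathcal R)$ of a fact and a finite rule set. Its *initial terms* are the terms of $F$ and the constants of $\mathcal R$. Its *arity* is the largest arity of its predicates. Its *size* $\|\mathcal K\|$ is the number of occurrences of predicates and terms in it, and $\|F\|$ is defined in the same way.

A rule is applied along a homomorphism from its body to the current atoms. The *output* of the application is the head, with frontier variables replaced by their images and existential variables by fresh variables, called *nulls*. The nulls among the images of the frontier are the *frontier nulls* of the application. A *derivation* is a sequence of applications starting from $F$, each of which adds its output.

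For each KB we fix a fair, possibly infinite, derivation that applies every rule exactly once to every frontier image on which it becomes applicable. Its result is the *chase* $\mathrm{ch}(\mathcal K)$. A BCQ is entailed by $\mathcal K$ if and only if it maps homomorphically to $\mathrm{ch}(\mathcal K)$ (see Marnette, 2009).

**Definition 1 (Greedy Rules; Rudolph et al., 2014).** A derivation is *greedy* if the frontier nulls of each application, when there are any, all occur in the output of one earlier application. A rule set is *gbts* if all its derivations, from all facts, are greedy.

The *affected positions* of a rule set form the least set of predicate positions that contains every head position of an existential or affected variable. Here a body variable is *affected* if all its body occurrences are in affected positions. A rule set is *wfg* if every rule has its affected frontier variables together in one body atom. It is *weakly frontier-one* if every rule has at most one affected frontier variable.

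Variables that are not affected are always mapped to initial terms. Hence *wfg* rules have the following property.

> **(G)** If an application has frontier nulls, they all occur in one atom that was present before the application.

In particular, *wfg* rule sets are *gbts*. BCQ entailment is decidable for *gbts* (Rudolph et al., 2014). We say that a KB belongs to a class if its rule set does.

**Definition 2 (Translation).** Let $\Sigma$ be a set of predicates of $\mathcal K$. A KB $\mathcal K'$ is a *$\Sigma$-translation* of $\mathcal K$ if both entail the same BCQs built from predicates in $\Sigma$ and constants of $\mathcal K$. The other predicates of $\mathcal K$ are *hidden*. If none is hidden, we speak of a *translation*.

The KB $\mathcal K'$ may have a different fact, additional predicates and constants, and heads of any size.

## 3. Graphs That Translations Must Preserve

All our lower bounds compare a graph in the chase of $\mathcal K$ with the derivation tree of a translation. We use the derivation trees of Rudolph et al., with the initial terms left out.

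**Definition 3 (Derivation Tree, Adhesion).** The *derivation tree* of a greedy derivation has a root with an empty bag and one node for each application. The *bag* of an application is the set of nulls in its output. Its parent is the earliest node whose bag contains its frontier nulls. The *adhesion* of a *gbts* KB is the largest number of frontier nulls of an application in its chase.

A bag meets its parent's bag exactly in its frontier nulls, so the bags that contain a given null form a subtree. The derivation tree is thus a tree decomposition of the *null graph*, the subgraph of the primal graph induced by the nulls. Each bag has at most $\|\mathcal K\|$ elements. By (G), a *wfg* KB of arity at most $w$ has adhesion at most $w$. A weakly frontier-one KB has adhesion at most one, whatever its arity.

**Lemma 1.** *In a greedy derivation, a finite set $X$ of nulls lies in one bag in each of the following cases.*

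1. *$X$ is a clique of the null graph.*
2. *Every application has fewer than $k$ frontier nulls, and any two elements of $X$ are joined by $k$ internally disjoint paths in the null graph.*

*Proof.* Finitely many pairwise intersecting subtrees of a tree have a common node. It therefore suffices to show that any two $x,y\in X$ share a bag. This is immediate in case 1. In case 2, suppose they do not. Take a tree edge on the path between the subtrees of $x$ and $y$. The intersection of its two bags contains neither $x$ nor $y$, separates them, and has fewer than $k$ elements. This contradicts the existence of the $k$ paths. ∎

The next property is the usual argument for clique guards.

**Property 2.** *A rule set is gbts if any two frontier variables of each rule occur in a common body atom.*

*Proof.* We use induction on the length of a derivation. The frontier nulls of the next application form a clique, so they lie in one bag by Lemma 1. ∎

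**Definition 4 (Forced Graph).** A finite graph $G$ is *forced* by $\mathcal K$ and $\Sigma$ if there is a finite set $P\subseteq\mathrm{ch}(\mathcal K)$ of $\Sigma$-atoms such that

- $G$ is a subgraph of the primal graph of $P$, and
- every homomorphism from $P$ to $\mathrm{ch}(\mathcal K)$ is injective on the vertices of $G$.

**Lemma 3.** *If $G$ is forced and $\mathcal K'$ is a $\Sigma$-translation of $\mathcal K$, then the primal graph of $\mathrm{ch}(\mathcal K')$ contains a copy of $G$.*

*Proof.* Read as a BCQ, $P$ is entailed by $\mathcal K$. So there is a homomorphism $g$ from $P$ to $\mathrm{ch}(\mathcal K')$. Now read $g(P)$ as a BCQ, treating all terms other than constants of $\mathcal K$ as variables. It is entailed by $\mathcal K'$, so it has a homomorphism $g'$ to $\mathrm{ch}(\mathcal K)$. Since $g'\circ g$ is injective on the vertices of $G$, so is $g$. ∎

**Definition 5 (Thick Graph).** A graph is *$(k,n)$-thick* if it has $n$ vertex-disjoint subgraphs, each containing $n$ vertices that are pairwise joined, within that subgraph, by $k$ internally disjoint paths.

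**Lemma 4.** *If $\mathcal K$ and $\Sigma$ force a $(k,n)$-thick graph, then every gbts $\Sigma$-translation of adhesion less than $k$ has size at least $n$.*

*Proof.* By Lemma 3, the graph occurs in the chase of the translation. If the size were less than $n$, one of the $n$ subgraphs would avoid all initial terms. By Lemma 1, its $n$ distinguished vertices would lie in one bag. But bags have fewer than $n$ elements. ∎

## 4. Translations of Arity at Least the Frontier Size

**Definition 6 (Covering Number).** For $f\le w$, a *$(w,f)$-covering* of a set $V$ is a family of subsets of $V$, called *blocks*, each of size at most $w$, such that every subset of $V$ of size at most $f$ lies in a block. We write $C(h,w,f)$ for the least number of blocks when $|V|=h$.

We have $C(h,w,f)=1$ for $w\ge h$. For $f\le w\le h$, counting $f$-element subsets gives
$$C(h,w,f)\ \ge\ \binom hf\Big/\binom wf\ \ge\ (h/w)^f .$$

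### 4.1 A Translation Based on Coverings

We modify the translation of Rudolph et al. in two ways. Initial terms overwrite arguments of the guard, so no positions are reserved for them. A head receives one guard for each block of a covering.

Let $\mathcal K=(F,\mathcal R)$, where each rule has at most $f$ frontier variables and $h$ head variables, and let $w\ge\max(f,2)$. Take a new unary predicate $\mathit{initial}$ and a new $w$-ary predicate $\mathit{bag}$. The KB $\tau_w(\mathcal K)$ is built as follows.

1. Add $\mathit{initial}(t)$ to $F$ for every initial term $t$.
2. To the body of each rule with a nonempty frontier $\mathbf y$, add $\mathit{bag}(\mathbf y,\mathbf v)$, where $\mathbf v$ consists of fresh variables.
3. To each head that has variables, add one $\mathit{bag}$ atom for each block of a smallest $(w,f)$-covering of these variables. Short blocks are padded by repetition.
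4. Add the $w-1$ rules that exchange the first argument of $\mathit{bag}$ with another one, and the rules
$$\begin{aligned}
\mathit{bag}(x_1,x_2,\dots,x_w)&\to\mathit{bag}(x_2,x_2,x_3,\dots,x_w),\\
\mathit{initial}(x)&\to\mathit{bag}(x,\dots,x),\\
\mathit{initial}(x)\wedge\mathit{bag}(x_1,x_2,\dots,x_w)&\to\mathit{bag}(x,x_2,\dots,x_w).
\end{aligned}$$

**Theorem 5.** *If $\mathcal K$ is gbts and $w\ge\max(f,2)$, then $\tau_w(\mathcal K)$ is a wfg translation of $\mathcal K$ of size $O(w^2+w\cdot C(h,w,f)\cdot\|\mathcal K\|)$. Its new predicates have arity at most $w$, and its rules do not depend on $F$.*

*Proof.* Every rule except the last has its whole frontier in one body atom. In the last rule, $x$ is not affected, since $\mathit{initial}$ occurs in no head. So the rules are *wfg*. The claims on size, arity and independence from $F$ follow from the construction.

Erasing the new predicates turns a derivation of $\tau_w(\mathcal K)$ into a derivation of $\mathcal K$. This gives one direction of the equivalence.

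For the other direction, recall that transpositions and one identification of two positions generate all maps from $\{1,\dots,w\}$ to itself. Hence, from $\mathit{bag}(\mathbf t)$, the rules of step 4 derive $\mathit{bag}(\mathbf u)$ for every $w$-tuple $\mathbf u$ made of terms of $\mathbf t$ and initial terms.

We now reproduce a derivation of $\mathcal K$ one application at a time. If the next application has frontier nulls, then by greediness they are the images of at most $f$ head variables of one earlier application. These variables lie in a block, so the nulls occur together in a $\mathit{bag}$ atom. The guard required by step 2 can be derived from that atom. If the frontier is nonempty but is mapped to initial terms only, the guard can be derived from the $\mathit{initial}$ atoms. ∎

Thus arity $\max(h,2)$ always allows polynomial size, and so does arity $\max(f,2)$ when $f$ is fixed.

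### 4.2 A Matching Lower Bound

For $2\le f<h$, let $\mathcal K_{h,f}$ consist of the fact $\{\mathit{last}(o)\}$, with $o$ a constant, and the rules
$$\mathit{last}(z_1)\to\mathit{last}(z_h)\wedge\bigwedge_{1\le i<j\le h}e(z_i,z_j),
\qquad
\bigwedge_{1\le i<j\le f}e(x_i,x_j)\to\bigwedge_{i=1}^f\mathit{at}(y,x_i).$$
By Property 2, this KB is *gbts*. It has arity two and size $O(h^2)$. Its rules have at most $f$ frontier variables and $h$ head variables.

**Theorem 6.** *For $2\le f\le w<h$, every wfg translation of $\mathcal K_{h,f}$ of arity at most $w$ has size at least $C(h,w,f)/(h+1)$.*

*Proof.* The first rule produces terms $a_0=o,a_1,a_2,\dots$, grouped into sets
$$V_t=\{a_{t(h-1)},\dots,a_{(t+1)(h-1)}\}\qquad(t\ge0).$$
The atom $e(a_i,a_j)$ holds exactly when $i<j$ and both terms lie in one $V_t$. For each $f$-element subset $X$ of some $V_t$, the second rule produces one null $y_X$, whose set of $\mathit{at}$-successors is $X$.

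Let $\mathcal K'$ be a translation as in the statement, and let $s=\|\mathcal K'\|$. Let $P$ consist of the atoms on $V_0,\dots,V_{2s}$ and their nulls $y_X$. Every homomorphism $g$ from $P$ to $\mathrm{ch}(\mathcal K_{h,f})$ is injective. Indeed, the atoms $e(a_i,a_{i+1})$ make the indices of the terms $g(a_i)$ strictly increasing, and then $g(y_X)=y_{g(X)}$.

By Lemma 3, we may regard the primal graph of $P$ as a subgraph of that of $\mathrm{ch}(\mathcal K')$. The $s+1$ sets $V_0,V_2,\dots,V_{2s}$, each taken with its vertices $y_X$, are pairwise disjoint. So for one of them, say $V$, all these vertices are nulls of $\mathrm{ch}(\mathcal K')$. By Lemma 1, the clique $V$ lies in the bag of some node $\beta$ of the derivation tree of $\mathcal K'$.

Call an $f$-element subset $X\subseteq V$ *exceptional* if $y_X$ lies in the bag of $\beta$. There are at most $s$ exceptional sets.

Let $X$ be any other $f$-element subset of $V$. The clique $X\cup\{y_X\}$ lies in the bag of a node other than $\beta$. So $X$ lies in two adjacent bags, and is therefore contained in the frontier nulls of some application. By (G), some atom contains all of $X$.

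Consider the earliest application whose output has an atom containing $X$. This application creates an element of $X$. Otherwise $X$ would consist of its frontier nulls, and (G) would give an earlier such atom.

At most $h$ applications create an element of $V$. Together they output at most $hs$ atoms, each with at most $w$ terms. Intersect the term sets of these atoms with $V$, and add the exceptional sets. The result is a $(w,f)$-covering of $V$, so $C(h,w,f)\le hs+s$. ∎

**Corollary 7.** *Let $h=2f$ and $2\le f\le w<h$. Every wfg translation of $\mathcal K_{h,f}$ of arity at most $w$ has size at least $2^{h-w}/(h+1)$. Polynomial size therefore requires $w\ge h-O(\log h)$.*

*Proof.* We have $\binom hf/\binom wf=\prod_{i=w+1}^{h}\frac{i}{i-f}$, and each factor is at least $2$. ∎

## 5. Translations of Arity Below the Frontier Size

### 5.1 A Translation Need Not Exist

We first generalize Example 1. For $k\ge2$, let $\mathcal K_k$ consist of the ground fact $\{e(a_i,a_j)\mid1\le i<j\le k\}$ and the rule
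$$\bigwedge_{1\le i<j\le k}e(x_i,x_j)\to\bigwedge_{i=1}^ke(x_i,y).$$
This rule has $k$ frontier variables and $k+1$ head variables. It is *gbts* by Property 2.

**Theorem 8.** *For $k\ge2$, the KB $\mathcal K_k$ has no gbts translation of adhesion less than $k$. In particular, it has no wfg translation of arity less than $k$.*

*Proof.* Applying the rule repeatedly to the $k$ latest terms yields a sequence $a_1,a_2,\dots$ with $e(a_i,a_j)$ whenever $0<j-i\le k$. The chase has no directed cycle, since every new edge points to a fresh null. Hence every homomorphism from a finite segment of this sequence to the chase is injective, and the primal graphs of all such segments are forced.

A segment with more than $k$ vertices is $k$-connected: after fewer than $k$ vertices are deleted, consecutive remaining vertices are still adjacent. By Menger's theorem, any two of its vertices are joined by $k$ internally disjoint paths. So, for every $n$, sufficiently long segments are $(k,n)$-thick. Lemma 4 now excludes translations of every size. ∎

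### 5.2 A Rule Set That Folds Along Computations

We next build a KB whose chase consists of $k$ parallel paths with a connector at every level. The connector at level $i$ can be removed, up to homomorphic equivalence, exactly when a given machine runs forever on input $i$. The rules never execute the machine. Its runs appear only as homomorphisms of the chase into itself.

A *two-counter machine* $M$ has an initial state $q_0$ and finitely many transitions $(q,\mathit{op}_1,\mathit{op}_2,q')$. Each operation is one of the following:

- $\mathit{inc}$ adds one to its counter;
- $\mathit{dec}$ requires a positive value and subtracts one;
- $\mathit{zero}$ requires the value zero and keeps it;
- $\mathit{nop}$ keeps any value.

Machines are deterministic: at most one transition applies to each configuration. Let $H(M)$ be the set of those $i\in\mathbb N$ for which the run from $(q_0,i,i)$ is finite.

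**Lemma 9.** *From an index of a computably enumerable set $W$, one can compute a machine $M$ with $H(M)=\{2^a\mid a\in W\}$.*

*Proof.* Take a register machine with $m$ registers that, started on $(a,0,\dots,0)$, halts exactly if $a\in W$, and does so with all registers empty. Let $\pi_1=2,\pi_2,\dots,\pi_m$ be the first $m$ primes. The simulation of Minsky (1967) stores register values $n_1,\dots,n_m$ as $\prod_j\pi_j^{n_j}$ in the first counter. It uses the second counter only to multiply, divide and test divisibility by these primes. An additional factor coprime to them is preserved and has no influence on the simulation.

The machine $M$ first empties its second counter. It loops if its first counter is zero or is divisible by one of $\pi_2,\dots,\pi_m$. Otherwise that counter holds $2^ab$, with $b$ coprime to all the $\pi_j$, and $M$ runs the simulation. If the simulation ends, the counter holds $b$. Then $M$ halts if $b=1$ and loops otherwise. ∎

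**The rules.** For $k\ge2$, let $\mathcal R_k$ be the following constant-free rule set. The index $r$ ranges over $\{1,2\}$, and $L(\mathbf x)$ abbreviates $\bigwedge_{j<k}\mathit{link}(x_j,x_{j+1})$.

$$\begin{aligned}
L(\mathbf x)\to{}& L(\mathbf x')\wedge\bigwedge_{j=1}^k\big(\mathit{succ}(x_j,x_j')\wedge\mathit{at}(c,x_j)\big)\\
&\wedge\mathit{pair}(y_1,y_2)\wedge\bigwedge_r\big(\mathit{by}_r(y_r,c)\wedge\mathit{from}(y_r,x_1)\big)&&(1)\\
\mathit{pair}(y_1,y_2)\to{}&\mathit{pair}(y_1',y_2')\wedge\mathit{by}_1(y_1,d)\wedge\mathit{next}(d,c)\\
&\wedge\bigwedge_r\big(\mathit{to}(y_r,v_r)\wedge\mathit{from}(y_r',v_r)\wedge\mathit{by}_r(y_r',c)\big)&&(2)\\
\mathit{start}(z)\wedge\mathit{succ}(u,v)\to{}&\mathit{at}(z,u)&&(3)\\
\mathit{inc}_r(z)\wedge\mathit{succ}(u,v)\to{}&\mathit{by}_r(y,z)\wedge\mathit{from}(y,u)\wedge\mathit{to}(y,v)&&(4)\\
\mathit{dec}_r(z)\wedge\mathit{succ}(u,v)\to{}&\mathit{by}_r(y,z)\wedge\mathit{from}(y,v)\wedge\mathit{to}(y,u)&&(5)\\
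\mathit{nop}_r(z)\wedge\mathit{succ}(u,v)\to{}&\mathit{by}_r(y,z)\wedge\mathit{from}(y,u)\wedge\mathit{to}(y,u)&&(6)
\end{aligned}$$

For the rest of this section, $\Sigma$ contains all predicates of $\mathcal R_k$ except $\mathit{link}$ and $\mathit{pair}$.

**Property 10.** *$\mathcal R_k$ is gbts, and its rules have at most $\max(k,3)$ frontier variables.*

*Proof.* Consider a derivation from any fact. New $\mathit{link}$ atoms arise only as paths on $k$ fresh nulls. The body of (1) is connected, so it maps either into the fact or into one such path. Rule (2) is linear. In (3)–(6), the unary body predicate occurs in no head. So $z$ is mapped to an initial term, and the other frontier variables lie in one body atom. The frontier sizes can be read off the rules. ∎

**The data.** The ground fact $F_M$ uses constants $o_1,\dots,o_k$ and treats each transition $\delta$ of $M$ as a constant. It contains:

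- the atoms of $L(o_1,\dots,o_k)$;
- $\mathit{start}(\delta)$, if $\delta$ leaves $q_0$;
- $\mathit{next}(\delta,\delta')$, if $\delta'$ leaves the state that $\delta$ enters;
- $\mathit{inc}_r(\delta)$, $\mathit{dec}_r(\delta)$ or $\mathit{nop}_r(\delta)$, if this is the $r$-th operation of $\delta$;
- $\mathit{by}_r(b,\delta)$, $\mathit{from}(b,o_1)$ and $\mathit{to}(b,o_1)$, with a new constant $b=b_{\delta,r}$, if the $r$-th operation of $\delta$ is $\mathit{zero}$.

**The chase.** Let $\mathcal K_M=(F_M,\mathcal R_k)$. Rule (1) creates $k$ infinite $\mathit{succ}$-paths $p_{j,0}=o_j,p_{j,1},p_{j,2},\dots$, which we call *lines*. The *base* $U$ consists of the $\Sigma$-atoms of $F_M$, the $\mathit{succ}$ atoms, and the outputs of (3)–(6).

At each level $i\ge0$, Rule (1) also starts an infinite chain of applications of (2). The resulting *tooth* $Z_i$ has its own nulls $c_t,d_t,y_{r,t},v_{r,t}$, for $t\ge0$. Its *first layer* consists of the atoms
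$$\mathit{at}(c_0,p_{j,i})\ \ (1\le j\le k),\qquad\mathit{by}_r(y_{r,0},c_0),\qquad\mathit{from}(y_{r,0},p_{1,i}).$$
For each $t\ge0$, it also contains
$$\mathit{by}_1(y_{1,t},d_t),\quad\mathit{next}(d_t,c_{t+1}),\quad\mathit{to}(y_{r,t},v_{r,t}),\quad\mathit{from}(y_{r,t+1},v_{r,t}),\quad\mathit{by}_r(y_{r,t+1},c_{t+1}).$$
We call $c_0$ the *connector* of $Z_i$. We write $Z_i^\ell$ for the first layer together with the atoms listed for $t<\ell$. The $\Sigma$-atoms of $\mathrm{ch}(\mathcal K_M)$ are exactly those of $U\cup\bigcup_iZ_i$.

An *$r$-move of $\delta$* is a term $y$ with $\mathit{by}_r(y,\delta)$. Moves belong to the base, and each has exactly one $\mathit{by}$ atom, one $\mathit{from}$ atom and one $\mathit{to}$ atom. By construction they satisfy the following.

> **(M)** There is an $r$-move of $\delta$ from $p_{1,m}$ if and only if the $r$-th operation of $\delta$ applies to the value $m$. That move goes to $p_{1,m'}$, where $m'$ is the resulting value.

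**Lemma 11 (Folding).** *If $i\notin H(M)$, there is a homomorphism from $Z_i$ to $U$ that fixes the terms of the lines.*

*Proof.* Let $\delta_0,\delta_1,\dots$ be the infinite run on input $i$, and let $m_{r,t}$ be the value of counter $r$ before $\delta_t$. Map $c_t$ and $d_t$ to $\delta_t$. Map $y_{r,t}$ to the $r$-move of $\delta_t$ from $p_{1,m_{r,t}}$, and $v_{r,t}$ to $p_{1,m_{r,t+1}}$. The $\mathit{at}$ atoms are preserved because of Rule (3), and the $\mathit{next}$ atoms by the definition of $F_M$. The remaining atoms are preserved by (M), since $m_{r,0}=i$. ∎

**Lemma 12 (Rigidity).** *Suppose that the run on input $i$ has at most $\ell$ transitions. Let $P$ consist of $Z_i^\ell$ and the $\mathit{succ}$ atoms of all lines up to some level $n\ge i$. Then the identity is the only homomorphism from $P$ to $\mathrm{ch}(\mathcal K_M)$.*

*Proof.* Let $g$ be such a homomorphism. It fixes the constants $o_j$. Each term of a line has exactly one $\mathit{succ}$-successor, so $g$ fixes the lines. The term $g(c_0)$ is an $\mathit{at}$-predecessor of $p_{1,i}$. It is therefore either $c_0$ or a transition $\delta_0$ leaving $q_0$.

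Suppose the latter. We show by induction on $t\le\ell$ that the run has at least $t$ transitions, and that the configuration $(q,m_1,m_2)$ reached after $t$ of them satisfies two conditions:

- $g(c_t)$ is a transition $\delta_t$ leaving $q$;
- $g(y_{r,t})$ is an $r$-move of $\delta_t$ from $p_{1,m_r}$, for $r=1,2$.

For $t=0$, this follows from the atoms of the first layer. Assume it for some $t<\ell$. By (M), $\delta_t$ applies to the configuration, so it is the next transition of the run. Let $(q',m_1',m_2')$ be the result. Since a move has only one $\mathit{by}$ atom and one $\mathit{to}$ atom, we get $g(d_t)=\delta_t$ and $g(v_{r,t})=p_{1,m_r'}$. Then $g(c_{t+1})$ is a $\mathit{next}$-successor of $\delta_t$, hence a transition leaving $q'$. The $\mathit{by}_r$ and $\mathit{from}$ atoms of $y_{r,t+1}$ give the second condition.

For $t=\ell$, (M) shows that $\delta_\ell$ applies as well. The run thus has at least $\ell+1$ transitions, a contradiction. Hence $g(c_0)=c_0$.

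Now assume $g(c_t)=c_t$. The only $\mathit{by}_r$-predecessor of $c_t$ is $y_{r,t}$, so this term is fixed. If $t<\ell$, its only $\mathit{to}$-successor $v_{r,t}$ is fixed too. The $\mathit{by}_1$-successors of $y_{1,t}$ are $c_t$ and $d_t$. Of these, only $d_t$ has a $\mathit{next}$-successor, and its only one is $c_{t+1}$. So $d_t$ and $c_{t+1}$ are fixed, and the lemma follows by induction. ∎

We can now relate the translations of $\mathcal K_M$ to the set $H(M)$.

**Property 13.** *Let $k\ge2$.*

1. *If $H(M)$ is finite, then $\mathcal K_M$ has a $\Sigma$-translation of arity two whose rules are linear, with constants. If $H(M)$ is empty, these rules can also be chosen frontier-one.*
2. *If $|H(M)|\ge n^2$, then every gbts $\Sigma$-translation of adhesion less than $k$ has size at least $n$.*
3. *If $H(M)$ is nonempty, then there is no gbts $\Sigma$-translation of adhesion at most one.*

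*Proof.* (1) Distinct teeth have no terms in common, and a tooth meets the base only in the lines. So the maps of Lemma 11 combine into a retraction of $U\cup\bigcup_iZ_i$ onto
$$U'=U\cup\bigcup_{i\in H(M)}Z_i .$$
It suffices to give a KB whose chase has $U'$ as its set of $\Sigma$-atoms, up to renaming of variables.

Let $E(u,v)$ be the conjunction of all instances of the heads of (3)–(6) in which $z$ is a transition satisfying the unary body atom in $F_M$. Each instance has its own variable $y$. With a new unary predicate $\mathit{line}$, form the frontier-one rule
$$\mathit{line}(u)\to\mathit{line}(v)\wedge\mathit{succ}(u,v)\wedge E(u,v).\qquad(7)$$

Choose $n$ greater than every element of $H(M)$. The new fact contains the following atoms, with nulls read as variables:

- the $\Sigma$-atoms of $F_M$;
- $\mathit{succ}(p_{j,i},p_{j,i+1})$ and a fresh copy of $E(p_{j,i},p_{j,i+1})$, for all $j\le k$ and $i<n$;
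- $\mathit{line}(p_{j,n})$, for all $j\le k$;
- the first layer of $Z_i$ and its atom $\mathit{pair}(y_{1,0},y_{2,0})$, for all $i\in H(M)$.

From this fact, Rules (2) and (7) generate $U'$. If $H(M)$ is empty, Rule (2) can be omitted.

(2) A *$k$-ladder* consists of $k$ disjoint paths and some further vertices, its *rungs*. Each rung has one neighbor on every path. Different rungs have different neighbors, and these appear in the same order on all paths. Any two rungs are joined by $k$ internally disjoint paths. A $k$-ladder with $n^2$ rungs contains $n$ disjoint $k$-ladders with $n$ rungs each, so it is $(k,n)$-thick.

Choose $n^2$ elements of $H(M)$ and a bound $\ell$ on the lengths of their runs. Let $P$ consist of the corresponding sets $Z_i^\ell$ and the lines up to the largest chosen level. By Lemma 12, the identity is the only homomorphism from $P$ to the chase. The lines and the $n^2$ connectors thus form a forced $k$-ladder, and Lemma 4 applies.

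(3) Let $i\in H(M)$. By Lemma 12, the primal graph of $Z_i^\ell$ is forced for all large $\ell$. It contains a $2$-ladder with paths $y_{r,0},v_{r,0},y_{r,1},\dots,y_{r,\ell}$, for $r=1,2$, and rungs $c_0,\dots,c_\ell$. So a $(2,n)$-thick graph is forced for every $n$, and Lemma 4 applies. ∎

### 5.3 Saving One Argument Position Is $\Sigma^0_2$-Complete

We use the classical fact that the set FIN of indices of finite computably enumerable sets is $\Sigma^0_2$-complete. In particular, it is not decidable with an oracle for the halting problem (Soare, 1987).

**Theorem 14.** *Fix $w\ge2$. Consider the KBs $(F,\mathcal R_{w+1})$, where $F$ is a ground fact over the predicates of $\mathcal R_{w+1}$, with $\mathit{link}$ and $\mathit{pair}$ hidden.*

1. *Each of them has a wfg $\Sigma$-translation of arity $w+1$ and size $O(\|F\|+1)$.*
2. *Given $F$, it is $\Sigma^0_2$-complete to decide whether there is a wfg $\Sigma$-translation of arity at most $w$.*
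3. *For every $\varphi:\mathbb N\to\mathbb N$ computable with an oracle for the halting problem, there is an $F$ for which a linear $\Sigma$-translation of arity two exists, but every wfg $\Sigma$-translation of arity at most $w$ has size greater than $\varphi(\|F\|)$.*

*Proof.* Item 1 follows from Property 10 and Theorem 5, since the rule set is fixed.

For item 2, the question is whether there exists a *wfg* KB of arity at most $w$ that agrees with the given KB on all admissible BCQs. Being *wfg* is decidable, and so is entailment on both sides. The problem is therefore in $\Sigma^0_2$. By parts 1 and 2 of Property 13 with $k=w+1$, the answer for $F_M$ is positive exactly when $H(M)$ is finite. Lemma 9 then gives a reduction from FIN.

Suppose that item 3 fails for some $\varphi$. Given an index of $W$, compute $M$ as in Lemma 9, so that $|H(M)|=|W|$. Put $n=\varphi(\|F_M\|)+1$. If $W$ is finite, then $\mathcal K_M$ has a linear $\Sigma$-translation of arity two. By assumption, it then has a *wfg* one of arity at most $w$ and size less than $n$. Property 13 gives $|W|<n^2$.

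Thus $W$ is finite if and only if its enumeration never produces $n^2$ distinct elements. The halting oracle can compute $n$ and decide this condition. It would therefore decide FIN, a contradiction. ∎

The same gap occurs between consecutive arities of linear rules.

**Corollary 15.** *For $w\ge2$, items 2 and 3 of Theorem 14 also hold when the input is a KB $\mathcal K$ of arity $w+1$ with two linear rules, constants allowed, and two hidden predicates. In item 3, $\|F\|$ is replaced by $\|\mathcal K\|$.*

*Proof.* In $\mathcal K_M$, replace each conjunction $L$ by a single atom with a hidden $k$-ary predicate. Delete Rules (3)–(6), and add a fresh copy of $E(x_j,x_j')$ to the head of (1) for every $j$. The $\Sigma$-atoms of the chase are unchanged, and the new KB is computable from $M$. The proof of Theorem 14 applies as it stands. ∎

### 5.4 The Existence of a Frontier-One Translation Is Undecidable

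**Theorem 16.** *Let $\mathit{link}$ and $\mathit{pair}$ be hidden. Given a ground fact $F$, it is undecidable whether $(F,\mathcal R_2)$ has a frontier-one $\Sigma$-translation, of any arity and with constants allowed. The same holds for weakly frontier-one $\Sigma$-translations.*

*Proof.* By parts 1 and 3 of Property 13, either kind of translation exists for $F_M$ exactly when $H(M)$ is empty. By Lemma 9, this is undecidable. ∎

## 6. Related Work

### 6.1 Translations Between Guarded Classes

The closest result is the translation of Rudolph et al. (2014). We take from it the predicate $\mathit{initial}$ and the rules that rearrange a guard. Lyon and Rudolph (2023) characterize *gbts* through derivation graphs. We know of no earlier lower bound on the arity or size of translations from *gbts* to *wfg*.

Gottlob, Rudolph, and Šimkus (2014) compare guarded classes as query languages, and show that *wfg* and weakly guarded rules express the same queries. In that setting the translation may depend on the query, so our lower bounds do not apply. Zhang (2021) compares rule languages by the pairs of databases and queries that they entail, which is closer to Definition 2. Rewritability under logical equivalence, without auxiliary predicates, is studied by Zhang, Zhang, and Jiang (2020) and by Console, Kolaitis, and Pieris (2021). Amarilli and Benedikt (2026) separate the effects of arity and frontier size on the complexity of entailment for guarded rules.

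### 6.2 Conservative Extensions and Query Inseparability

Agreement of two KBs on all queries over a chosen signature is known in description logics as query inseparability. It is decidable for standard Horn description logics (Botoeva, Kontchakov, Ryzhikov, Wolter, & Zakharyaschev, 2016).

Jung, Lutz, and Marcinkowski (2022) show that conservative extension is undecidable for linear rules and decidable for frontier-one rules. The idea of encoding a computation in homomorphisms between chases, over a restricted signature, appears in their work. They compare two given rule sets on all databases. In Theorem 14, the rules are fixed, one database is given, and the question ranges over all possible translations. Our addition is to let each input of a machine decide the fate of one connector, so that the size of a translation depends on the number of halting inputs.

### 6.3 Succinctness and Boundedness

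Noncomputable succinctness gaps go back to Meyer and Fischer (1971), and deriving them from undecidability follows Hartmanis (1980). Gaifman, Mairson, Sagiv, and Vardi (1993) prove that boundedness of Datalog programs is $\Sigma^0_2$-complete. That problem also quantifies over all databases. Covering numbers are a classical subject of design theory (see Gordon, Kuperberg, & Patashnik, 1995), and Lemma 1 is a standard fact about tree decompositions.

## 7. Conclusion

For query-independent translations of *gbts* into *wfg* rules, the frontier size is the least arity that always suffices for the new predicates. Between the frontier size and the number of head variables, the worst-case size is a covering number, up to polynomial factors. Below the frontier size, and with two hidden predicates, it is undecidable whether a translation exists, and there is no computable bound on its size.

Two questions remain open. First, we do not know whether Theorem 14 holds without hidden predicates. Our construction needs them: visible $\mathit{link}$ atoms would keep the lines connected, and visible $\mathit{pair}$ atoms would prevent the teeth from folding. Secondly, for frontier-one translations we proved undecidability only. We do not know whether their size, when they exist, has a computable bound.
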